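# Sharp bounds for learning steps and support vectors in greedy reconstruction by kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized greedy algorithm of Schaback and Werner learns a function from a reproducing kernel Hilbert space up to an error $\eta$. It fits the data with the reduced tolerance $\eta-\epsilon$ and remembers only its support vectors. The algorithm is known to be finite, and this paper determines its worst-case cost for functions of norm at most $R$. For kernels of Sobolev order $\tau>d/2$ in $d$ variables and $\epsilon$ proportional to $\eta$, the largest number of stored points has the exact order $(R/\epsilon)^{d/\tau}$. The largest number of learning steps has the exact order $(R/\epsilon)^2$ whenever $d\ge2$, $\tau>d/2+1$ and $\epsilon<\eta$. The exponent 2 cannot be lowered even for the Gaussian. Thus smoothness reduces the memory as much as it does for greedy interpolation, but it does not reduce the exponent of the number of steps.

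**Keywords:** positive definite kernels, greedy algorithms, support vector regression, online learning, active sets.

**Mathematics subject classifications:** 41A25, 41A30, 41A63, 65D15, 68Q32, 90C20.

## 1. Introduction

We study the reconstruction of a function $f$ on a possibly infinite set $X\subseteq\Omega\subseteq\mathbb R^d$ by a combination $s$ of kernel translates with

$$|f(x)-s(x)|\le\eta\qquad(x\in X).\tag{1}$$

The regularized greedy algorithm of Schaback and Werner [16] waits until a trainer presents a point that violates (1). It then solves a minimum norm problem with tolerance $\eta-\epsilon$ on this point and the stored ones, and it discards the points whose constraints are inactive. By the main result [16, theorem 9], the number of these learning steps and the number of stored points are bounded independently of the trainer, if the kernel is continuous and $\Omega$ is compact. The proof uses compactness and gives no rate for the number of steps. For the stored points, its separation argument gives $\mathcal O((R/\epsilon)^d)$ for smooth kernels, where $R$ bounds the native space norm of $f$.

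More is known for interpolation, which is the case $\epsilon=\eta$. For kernels of Sobolev order $\tau$, greedy interpolation needs $\mathcal O((R/\eta)^{d/\tau})$ steps. This was shown up to a logarithm in [18], and without it in [15] by the entropy method of [12]. See [8, 9] for recent extensions. These proofs need nested point sets. Methods that discard points have rates when the maximal violation is presented [3], and support vectors have been counted for random data [17]. For an arbitrary trainer, the perceptron argument [14], as used in [5, 11], readily gives $\mathcal O((R/\epsilon)^2)$ steps. It takes no account of smoothness or dimension.

We show that the truth lies at opposite ends for the two kinds of cost. For $d\ge2$, $\tau>d/2+1$ and a fixed ratio $\epsilon/\eta<1$, the worst case has

$$\text{stored points}\asymp(R/\epsilon)^{d/\tau},\qquad\text{learning steps}\asymp(R/\epsilon)^2 .$$

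The new parts are the upper bound on the left and the lower bound on the right. The latter holds for each fixed kernel of this kind, on any domain with interior points, and with a function $f$ that does not depend on $\epsilon$. Theorem 5 collects the results for general $\epsilon\le\eta$.

## 2. Kernels

Let $K$ be a symmetric, strictly positive definite kernel on $\mathbb R^d$ with native space $\mathcal K$, inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Put $K_x:=K(\cdot,x)$. For finite $Y$, let $\Pi_Y$ be the orthogonal projector onto $\mathcal K_Y:=\operatorname{span}\{K_y: y\in Y\}$, and define

$$K_x^Y:=K_x-\Pi_YK_x,\qquad P_Y(x):=\|K_x^Y\|.$$

The *power function* $P_Y$ has three standard properties:

- $K_x^Y(x)=P_Y(x)^2$;
- $|u(x)|\le P_Y(x)\|u\|$ if $u\in\mathcal K$ vanishes on $Y$;
- the coefficient of $K_y$ in $u\in\mathcal K_Y$ has modulus at most $\|u\|/P_{Y\setminus\{y\}}(y)$.

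We call $K$ a *Sobolev kernel of order* $\tau>d/2$ if $\mathcal K=H^\tau(\mathbb R^d)$ with equivalent norms. Matérn kernels are examples. We call $K$ a *smooth Fourier kernel* if

$$K(x,y)=\int e^{i\omega\cdot(x-y)}\varphi(\omega)\,d\omega,\qquad\int(1+|\omega|)^{2+2\gamma}\varphi(\omega)\,d\omega<\infty$$

for some $\gamma\in(0,1]$ and an even function $\varphi$ with a positive lower bound on each ball. Then $\|u\|^2$ is a multiple of $\int|\hat u|^2/\varphi$. Gaussians and inverse multiquadrics are examples.

For smooth Fourier kernels, and for Sobolev kernels with $\tau>d/2+1$, there are $L\ge1$ and $\gamma\in(0,1]$ with

$$|u(x)|,\ |\nabla u(x)|\le L\|u\|,\qquad|\nabla u(x)-\nabla u(y)|\le L\|u\|\,|x-y|^\gamma\qquad(u\in\mathcal K).\tag{2}$$

In particular, $\|K_x\|\le L$ and $\|K_x-K_y\|\le L|x-y|$. Throughout, $c$ and $C$ denote positive constants whose values may change.

**Lemma 1.** Let $Y\cup\{x\}$ have diameter at most 1, let $0<\delta\le1$, and assume that $Y':=\{y\in Y:|x-y|<\delta\}$ has at most two points. Then

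$$P_Y(x)\ge c\,\delta^\mu\prod_{y\in Y'}|x-y|.$$

For a Sobolev kernel this holds with $\mu=\tau$ and $c=c(K)$. For a smooth Fourier kernel and $|Y|\le w$ it holds with $\mu=w$ and $c=c(K,w)$.

*Proof.* We may assume $x\notin Y$. The affine function $l_y(v):=(v-y)\cdot(x-y)/|x-y|$ vanishes at $y$ and equals $|x-y|$ at $x$.

In the Sobolev case, fix a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$. Then $u:=\chi((\cdot-x)/\delta)\prod_{y\in Y'}l_y$ vanishes on $Y$, and $\|u\|\le C\delta^{-\tau}$.

In the Fourier case, fix a real $\chi$ with $\hat\chi\in C_c^\infty$ and $\chi(0)=1$. Then $u:=\chi(\cdot-x)\prod_{y\in Y}l_y$ vanishes on $Y$. Its Fourier transform has fixed compact support and is bounded in terms of $w$, so $\|u\|\le C(K,w)$.

In both cases, use $P_Y(x)\ge|u(x)|/\|u\|$. □

## 3. Monotonicity

Fix $0<\epsilon\le\eta$ and put $\theta:=\eta-\epsilon$. The *restricted problem* on a finite set $Z$ asks for the $s\in\mathcal K$ of least norm with $|f-s|\le\theta$ on $Z$. For $\theta=0$ the solution is the interpolant. For $\theta>0$, a feasible $s$ is the solution if and only if $s=\sum_{y\in Z}\alpha_yK_y$ with $f(y)-s(y)=\theta\operatorname{sign}\alpha_y$ whenever $\alpha_y\ne0$ [16, theorems 1 and 2].

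**Algorithm 1** (the regularized greedy algorithm of [16]). Start with $Y_0=\emptyset$ and $s_0=0$. For $k=0,1,\dots$:

1. Accept any $x_k\in X$ with $|f(x_k)-s_k(x_k)|>\eta$. Stop if there is none.
2. Let $s_{k+1}$ solve the restricted problem on $Y_k\cup\{x_k\}$.
3. Put $Y_{k+1}:=\{y\in Y_k\cup\{x_k\}:|f(y)-s_{k+1}(y)|=\theta\}$.

A *run* is any sequence of such learning steps. We write $r_k:=f-s_k$ and $u_k:=s_{k+1}-s_k=r_k-r_{k+1}$.

**Lemma 2.** Each learning step has the following properties.

(a) $\|s_{k+1}\|^2\ge\|s_k\|^2+\|u_k\|^2$.

(b) If $\sigma$ is the sign of $r_k(x_k)$, then $r_{k+1}(x_k)=\sigma\theta$ and $\sigma u_k(x_k)>\epsilon$.

(c) If $y\in Y_k\cap Y_{k+1}$, then $u_k(y)=0$ or $u_k(y)=2r_k(y)=-2r_{k+1}(y)$. Thus $|u_k(y)|\in\{0,2\theta\}$.

*Proof.* The function $s_k$ solves the restricted problem on $Y_k$, for which $s_{k+1}$ is feasible. Hence $(s_k,u_k)\ge0$, which is (a).

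Suppose that $\sigma r_{k+1}(x_k)<\theta$. A small move from $s_{k+1}$ towards $s_k$ then preserves feasibility on $Y_k\cup\{x_k\}$. It lowers the norm, because $u_k\ne0$ and (a) give $\|s_k\|<\|s_{k+1}\|$. This contradiction proves (b). Part (c) follows from $|r_k(y)|=|r_{k+1}(y)|=\theta$. □

The perceptron argument mentioned in the introduction now takes the following form. It needs neither continuity nor compactness, and it works for any finite starting set.

**Theorem 1.** Let $K(x,x)\le\kappa^2$ on $X$, and let $|f-f^*|\le\theta$ on $X$ for some $f^*\in\mathcal K$ with $\|f^*\|\le R$. Then every run satisfies

$$\sum_k\|u_k\|^2\le R^2\tag{3}$$

and has at most $(\kappa R/\epsilon)^2$ steps.

*Proof.* Since $f^*$ is always feasible, $\|s_k\|\le R$. Sum lemma 2(a), and use $\epsilon<|u_k(x_k)|\le\kappa\|u_k\|$. □

## 4. Size of the active sets

In this section $\Omega$ is bounded, $\mathcal K$ is continuously embedded in $H^\tau(\mathbb R^d)$ for some $\tau>d/2$, and $\|f\|\le R$. Constants depend only on $K$, $\tau$ and $\Omega$. We put $\kappa^2:=\sup_{\mathbb R^d}K(x,x)$ and assume $\eta\le\kappa R$, since otherwise no step occurs.

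For interpolation, $u_k$ vanishes at all older points. Here this fails, because the residual can jump between $\theta$ and $-\theta$ at many stored points at once. We recover the vanishing property on suitable small groups of points.

Fix a run and a half-open cube $Q_0\supseteq\Omega$. Let $\|\cdot\|_Q$ be the supremum norm on a cube $Q$. Let $\mathbb P$ be the space of polynomials of degree at most $m:=\lceil\tau\rceil$, and let $D:=\dim\mathbb P$. The Bramble–Hilbert lemma [6], Sobolev embedding and scaling give

$$\min_{p\in\mathbb P}\|u-p\|_Q\le C_1|Q|^{\tau/d-1/2}|u|_{H^\tau(Q)},$$

with the Slobodeckij seminorm if $\tau$ is not an integer. Thus on $Q$ each $u_k$ is within

$$e(Q):=C_1|Q|^{\tau/d-1/2}\Big(\sum_k|u_k|^2_{H^\tau(Q)}\Big)^{1/2}$$

of a polynomial from $\mathbb P$. Following Birman and Solomyak [2], let $\mathcal Q_\delta$ consist of the maximal dyadic subcubes of $Q_0$ with $e(Q)\le\delta$. This is a finite partition of $Q_0$, and it refines $\mathcal Q_{\delta'}$ if $\delta\le\delta'$.

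**Lemma 3.** For measurable $E\subseteq Q_0$, at most $C|E|^{1-d/(2\tau)}(R/\delta)^{d/\tau}$ cubes of $\mathcal Q_\delta$ have their dyadic parent in $E$. In particular, $|\mathcal Q_\delta|\le C(R/\delta)^{d/\tau}$ for $\delta\le\kappa R$.

*Proof.* Each parent has $e>\delta$. By (3), the quantities $\sum_k|u_k|^2_{H^\tau(Q)}$ add up to at most $CR^2$ over disjoint cubes. So the number of parents of volume $v$ in $E$ is at most $\min\{|E|/v,\ Cv^{2\tau/d-1}R^2/\delta^2\}$. Sum over the dyadic values of $v$, splitting the sum at $v^{2\tau/d}=|E|\delta^2/R^2$. □

The next proof uses bases of maximal determinant, a classical device known in online learning as barycentric spanners [1].

**Lemma 4.** Let $z_1,\dots,z_n\in Q$ and $0<\beta\le\lambda$. Let $U_1\supseteq\dots\supseteq U_n$ be finite sets of functions. Assume that each $u\in U_1$ has $\|u\|_Q\le\lambda$ and $\|u-p_u\|_Q\le\beta/100$ for some $p_u\in\mathbb P$, and that

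$$|u(z_j)|\le2\beta\qquad(u\in U_i,\ j<i).$$

Then the points can be divided into at most $C\log(2\lambda/\beta)$ classes such that $|u(z)-u(z')|<\beta/4$ whenever $z,z',z_i$ lie in one class and $u\in U_i$.

*Proof.* Identify $\mathbb P$ with $\mathbb R^D$. Put $A_i:=\{p_u:u\in U_i\}\cup\{p\in\mathbb P:\|p\|_Q\le\beta\}$, and let $\Delta_i$ be the largest modulus of a determinant of $D$ elements of $A_i$. The $\Delta_i$ are nonincreasing, and $\Delta_1\le(2\lambda/\beta)^D\Delta_n$. Hence the indices split into at most $1+D\log_2(2\lambda/\beta)$ intervals on which $\Delta_i$ varies by a factor of at most 2.

Take such an interval, with last index $l$, and let $p_1,\dots,p_D\in A_l$ realize $\Delta_l$. For $i$ in the interval, Cramer's rule expresses each element of $A_i$ in this basis with coefficients in $[-2,2]$. For $j<l$, the vector $(p_1(z_j),\dots,p_D(z_j))$ lies in $[-3\beta,3\beta]^D$.

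Cut this cube into cells of edge $\beta/(10D)$. Classify the points of the interval by their cells, and let $z_l$ form a class of its own. Within a class,

$$|u(z)-u(z')|\le2D\cdot\frac{\beta}{10D}+\frac{2\beta}{100}<\frac\beta4.\qquad\square$$

**Theorem 2.** Under the assumptions of this section, every active set of every run satisfies

$$|Y_n|\le C\,(R/\epsilon)^{d/\tau}\log(2\eta/\epsilon).$$

*Proof.* For $y\in Y_n$, let the *entry step* $k(y)$ be the largest $k<n$ with $x_k=y$. Lemma 2(c) applies at $y$ for $k(y)<k<n$. We order $Y_n$ by entry steps.

Take $Q\in\mathcal Q_{\epsilon/100}$. If $|Y_n\cap Q|\le1$, put $\lambda_Q:=\eta$. Otherwise list $Y_n\cap Q$ in order as $z_0,z_1,z_2,\dots$, and put

$$U_i:=\{u_k:k(z_i)\le k<n\},\qquad\lambda_Q:=\max\Big\{\eta,\ \max_{u\in U_1}\|u\|_Q\Big\}.$$

Lemma 4 with $\beta=\eta$ divides $z_1,z_2,\dots$ into at most $C\log(2\lambda_Q/\eta)$ classes. Call a point $y'$ *exceptional* if $u_{k(y')}(y)\ne0$ for some older point $y$ of its class. We claim that each class has at most one exceptional point.

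If $\theta<\eta/8$, all classes are singletons. Indeed, $u_{k(y')}$ has modulus above $7\eta/8$ at $y'$ and below $\eta/4$ at older points.

Now let $\theta\ge\eta/8$. Let $y'$ be the first exceptional point of a class, with $y$ as above. Since $|u_{k(y')}(y)|=2\theta\ge\eta/4$, the function $u_{k(y')}$ has the same sign at $y$ and $y'$. By lemma 2(b) and (c), the residuals at $y$ and $y'$ have opposite signs after this step. While these signs are opposite, lemma 2(c) gives

$$|u_k(y)|+|u_k(y')|=|u_k(y)-u_k(y')|<\eta/4\le2\theta,$$

and so $u_k(y)=u_k(y')=0$. By induction this holds for all $k(y')<k<n$. These $u_k$ therefore have modulus below $2\theta$ on the whole class. By lemma 2(c), they vanish at those points of the class that entered before step $k$. This proves the claim.

Remove the exceptional point, if any, from a class. Apply lemma 4 to the remaining points with $\beta=\epsilon$, now taking for $U_i$ the functions $u_{k(y)}$ of the $i$th and all later remaining points $y$. Each $u_{k(y)}$ vanishes at the older remaining points and has modulus above $\epsilon$ at $y$. So the new classes are singletons, and at most $C\log(2\lambda_Q/\epsilon)$ points remain. Altogether,

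$$|Y_n\cap Q|\le C\log(2\lambda_Q/\eta)\log(2\lambda_Q/\epsilon)\le C\log(2\eta/\epsilon)\log^2(2\lambda_Q/\eta).$$

Lemma 3 and the next lemma, used for $T=1,2,4,\dots$, give $\sum_Q\log^2(2\lambda_Q/\eta)\le C(R/\epsilon)^{d/\tau}$. The assertion follows. □

**Lemma 5.** For $T\ge1$, at most $CT^{-c}(R/\epsilon)^{d/\tau}$ cubes $Q\in\mathcal Q_{\epsilon/100}$ have $\lambda_Q>T\eta$.

*Proof.* Call these cubes *bad*. By lemma 3 we may assume $T\ge4$. We may also assume $T\eta\le\kappa R$, because $\lambda_Q\le\kappa R$. The coarser partition $\mathcal Q':=\mathcal Q_{\eta\sqrt T}$ then has at most $CT^{-d/(2\tau)}(R/\epsilon)^{d/\tau}$ cubes.

Let $Q'\in\mathcal Q'$ contain a bad cube. Take the largest $k<n$ with $\|u_k\|_{Q'}>T\eta$, and choose $p\in\mathbb P$ with $\|u_k-p\|_{Q'}\le\eta\sqrt T$. The oldest point $z_0$ of each bad cube in $Q'$ entered before step $k$, so $|u_k(z_0)|\le2\eta$. Hence

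$$|p(z_0)|\le2\eta\sqrt T\le4T^{-1/2}\|p\|_{Q'}.$$

Put $\mu:=T^{-1/(4\tau)}\in[T^{-1/2},1)$. At most $\mu^{-d}$ bad cubes in $Q'$ have an edge of at least $\mu$ times the edge of $Q'$. Over all $Q'$, this accounts for at most $CT^{-d/(4\tau)}(R/\epsilon)^{d/\tau}$ cubes.

By Markov's inequality for $\nabla p$, the parents of the other bad cubes in $Q'$ lie in $\{x\in Q':|p(x)|\le C\mu\|p\|_{Q'}\}$. The Remez inequality of [4] states that

$$\big|\{x\in Q':|p(x)|\le\nu\|p\|_{Q'}\}\big|\le4d\,\nu^{1/m}|Q'|\qquad(\nu>0,\ 0\ne p\in\mathbb P).$$

Taken over all $Q'$, these parents therefore lie in a set of measure at most $C\mu^{1/m}$. Lemma 3 gives the required bound for their children. □

A counting argument of the kind used for sample compression [7] gives a lower bound.

**Theorem 3.** Let $K$ be a Sobolev kernel of order $\tau>d/2$, and let $\Omega$ have interior points. If $\eta/R$ is small enough, then for every $\epsilon\in(0,\eta]$ some run with $\|f\|\le R$ has an active set of at least $c(R/\eta)^{d/\tau}$ points.

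*Proof.* Let $X\subset\Omega$ be a grid of $n$ points with spacing comparable to $n^{-1/d}$. Sums of scaled smooth bumps with disjoint supports realize all $2^n$ patterns of values $\pm2\eta$ on $X$ with $\|f\|\le C\eta n^{\tau/d}$. This follows by scaling for integer $\tau$ and by interpolation otherwise. Choose $n\asymp(R/\eta)^{d/\tau}$ such that these norms are at most $R$.

For each pattern, run the algorithm on $X$ until it stops. The final function has the signs of $f$ on $X$. It is determined by its active set and its values there, which are among $\pm2\eta\pm\theta$. If no active set has more than $M$ points, where $1\le M\le n$, then

$$2^n\le\sum_{j\le M}\binom nj4^j\le(4en/M)^M.$$

This forces $M\ge cn$. □

## 5. Backward steps

Long runs will be constructed from the end. The advantage is that in reverse time a learning step becomes an orthogonal projection.

In this section and the next, $d\ge2$, $\theta>0$, and (2) holds. Fix $f\in\mathcal K$ and an interior point $x^*$ of $\Omega$ with $\nabla f(x^*)\ne0$. Constants may depend on $K$, $\Omega$, $f$ and $x^*$. After changing the sign of $f$ and scaling $f,\eta,\epsilon$ by a common factor, we may assume $f(x^*)\ge0$ and $|\nabla f(x^*)|=1$.

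We work in a plane through $x^*$ with orthonormal coordinates $(t,z)$. The origin is $x^*$, and the $z$-axis points along $\nabla f(x^*)$. Gradients are taken in this plane, and $t(x)$ denotes the first coordinate of $x$. Choose $0<h\le1/4$ such that $S:=[-h,h]^2\subset\Omega$ and $|\nabla f-(0,1)|\le1/8$ on $S$. Put

$$a:=\frac h{16L},\qquad g:=f-\theta,\qquad\text{and assume}\quad|\theta-f(x^*)|\le\frac h8.\tag{4}$$

If $\|s\|\le2a$, then $\rho:=g-s$ has $|\rho(x^*)|\le h/4$ and $|\nabla\rho-(0,1)|\le1/4$ on $S$. Consequently

$$\partial_z\rho\ge3/4,\qquad\rho(t,-h)\le-h/4,\qquad\rho(t,h)\ge h/4.\tag{5}$$

The zero set of $\rho$ in $S$ is thus a graph $z=\zeta(t)$ over $[-h,h]$, with $|\zeta|<h$ and $|\zeta'|\le1/3$. Its points satisfy $|x-y|\le2|t(x)-t(y)|$.

By (2), $\zeta'=-\partial_t\rho/\partial_z\rho$ is $\gamma$-Hölder continuous, uniformly in $s$ and $\theta$. The same is true of the derivative of $t\mapsto u(t,\zeta(t))$ for $\|u\|\le1$. Applying the mean value theorem to these functions, we obtain

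$$\left\|\frac{K_x-K_y}{t(x)-t(y)}-\frac{K_v-K_y}{t(v)-t(y)}\right\|\le C\,\big(t(v)-t(y)\big)^\gamma\tag{6}$$

for points of the graph with $t(y)<t(x)<t(v)$.

For a finite set $Y$ in the interior of $S$, let $g_Y\in\mathcal K_Y$ interpolate $g$ on $Y$. If $\|g_Y\|\le a$, let $\Gamma_Y\supset Y$ be the zero set of $g-g_Y$ in the interior of $S$. A *backward step* from $Y$ to $Y'$ removes one point $x\in Y$ and adds finitely many points of $\Gamma_Y\setminus Y$, possibly none.

Since $g=g_Y$ on $Y'$, we have $g_{Y'}=\Pi_{Y'}g_Y$, and in particular $\|g_{Y'}\|\le a$. If $\alpha$ is the coefficient of $K_x$ in $g_Y$, then $g_Y-\alpha K_x\in\mathcal K_{Y'}$. Therefore

$$g_Y-g_{Y'}=\alpha K_x^{Y'},\qquad\|g_Y\|^2-\|g_{Y'}\|^2=\alpha^2P_{Y'}(x)^2,\qquad g(x)-g_{Y'}(x)=\alpha P_{Y'}(x)^2.\tag{7}$$

We call the last quantity the *violation* of the step.

**Lemma 6.** Let $W_N,W_{N-1},\dots,W_0=\emptyset$ be a chain of backward steps. Assume that all coefficients of all $g_{W_k}$ are positive and that all violations exceed $\epsilon$. Then algorithm 1 has a run of $N$ steps in $S$ with $|Y_k|=|W_k|$.

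*Proof.* For small $\xi>0$ we perturb the chain, starting from $W_N(\xi):=W_N$. To get $W_k(\xi)$ from $W_{k+1}(\xi)$, remove the counterpart $x_k$ of the point removed in the original step. For each point added in that step, add the point with the same $t$-coordinate at which $g-g_{W_{k+1}(\xi)}=-\xi$.

Interpolants depend continuously on distinct nodes. By (5) and downward induction, the sets $W_k(\xi)$ therefore exist for small $\xi$ and tend to $W_k$ as $\xi\to0$. Fix $\xi<2\theta$ so small that all coefficients are still positive and $g(x_k)-g_{W_k(\xi)}(x_k)>\epsilon$ for all $k$.

Suppose that $Y_k=W_k(\xi)$ and $s_k=g_{W_k(\xi)}$, as is true for $k=0$. Then $f(x_k)-s_k(x_k)>\theta+\epsilon=\eta$, so $x_k$ is accepted. The function $s:=g_{W_{k+1}(\xi)}$ has positive coefficients, and $f-s=\theta$ on $W_{k+1}(\xi)$. At the other points of $Y_k\cup\{x_k\}$ we have $f-s=\theta-\xi\in(-\theta,\theta)$. Hence $s$ solves the restricted problem, and its active set is exactly $W_{k+1}(\xi)$. □

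## 6. Long runs

The chains below are nested, in the general spirit of the Klee–Minty examples [10]. Here, however, the kernel and the function are given, and only the points can be chosen. A point with a large coefficient repeatedly splits off a much lighter point, which is moved away and treated in the same manner. To get the exact order $\epsilon^{-2}$, a fixed share of $\|g_Y\|^2$ must reach the lightest points, however many levels there are.

Put $t_j:=2^{-j}h$ and $B:=3+12/\gamma$.

**Lemma 7.** There is a $c_0>0$ with the following property. Let $w\ge2$ and $q_1\ge\dots\ge q_w>0$ satisfy $q_j\le c_02^{-j}$ and $q_{j+1}\ge q_j^3$. Assume that

$$P_Y(x)\ge q_j\prod_{y\in Y,\ |x-y|<t_j/8}|x-y|\qquad(1\le j\le w)\tag{8}$$

whenever $Y\cup\{x\}\subset S$, $|Y|\le w$, and the product has at most two factors. Define $b_w:=a$ and $b_{j-1}:=q_j^Bb_j$.

Then there is a chain of at least $a^2/(2b_1^2)$ backward steps that ends in $\emptyset$. Its sets have at most $w$ points, all coefficients are positive, and all violations are at least $\min_jq_j^{10B}b_j$.

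*Proof.* Put

$$\Lambda_j:=q_j^{3/\gamma},\qquad p_j:=q_j\Lambda_j^4=q_j^{B-2},\qquad\ell_j:=q_j^6p_j^4,$$

so that $b_{j-1}=q_j^2p_jb_j$. We take $c_0\le\min\{h/32,\ 1/(4L^2)\}$, and we shall reduce it once more according to the constant in (6). Then $\ell_j\le\Lambda_j\le t_j/32$.

*Invariants.* Each nonempty set of the chain is a list $Y=(y_w,y_{w-1},\dots,y_j)$. With $V_i:=\{y_w,\dots,y_{i+1}\}$, the functions $K_{y_i}^{V_i}/P_{V_i}(y_i)$ form the orthonormal Newton basis [13] of $\mathcal K_Y$. We call the coordinates $a_i$ of $g_Y$ in this basis the *heights*. The height $a_i$ depends only on $y_w,\dots,y_i$. For all indices present in the list, we maintain

$$q_ib_i\le a_i\le b_i,\tag{9}$$

$$t_i/2\le t(y_i)\le t_i+\ell_i,\qquad t(y_{i-1})-t(y_i)\ge\Lambda_i.\tag{10}$$

By (10), the only other points that can be closer than $t_i/8$ to $y_i$ are $y_{i-1}$ and $y_{i+1}$. Their distances from $y_i$ are at least $\Lambda_i$ and $\Lambda_{i+1}\ge\Lambda_i^3$, respectively. So (8) gives

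$$P_{Y\setminus\{y_i\}}(y_i)\ge p_i.\tag{11}$$

The invariants imply that all coefficients are positive. Indeed, the Newton terms of index at least $i$ contribute $a_i/P_{V_i}(y_i)\ge q_ib_i/L$ to the coefficient of $K_{y_i}$. The remaining terms, if any, have a sum of norm at most $2b_{i-1}$. By (11), their contribution has modulus at most $2b_{i-1}/p_i=2q_i^2b_i<q_ib_i/L$.

*Three kinds of steps.* Each step removes the last point $x:=y_j$. We write $V:=V_j$ and omit the index $j$ from $q,\Lambda,p,\ell,b$. Then $g_Y=g_V+\alpha K_x^V$, where (9) and (11) give

$$qb/L\le\alpha=a_j/P_V(x)\le b/p.\tag{12}$$

For each kind of step we check that $P_{Y'}(x)\ge p\ell$. By (7) and (12), the violation is then at least $q^2p^2\ell^2b=q^{10B-6}b$, which suffices.

A *deletion* adds no point. Here $P_{Y'}(x)\ge p$ by (11).

A *shift* is used when $t(x)<t_j$. It replaces $x$ by the point $x'\in\Gamma_Y$ with $t(x')=t(x)+\ell$. This preserves (10), and (8) gives $P_{Y'}(x)\ge q\Lambda^3\ell\ge p\ell$. The new height $\alpha(K_x^V,K_{x'}^V)/P_V(x')$ is positive, because $\|K_x^V-K_{x'}^V\|\le2L\ell<p\le\|K_x^V\|$. By (7) and (12), a shift lowers $a_j^2$ by at most $(2L\ell b/p)^2$. At most $1/\ell$ consecutive shifts lead to $t(y_j)\ge t_j$. Together they lower $a_j^2$ by at most

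$$4L^2\ell b^2/p^2=4L^2q^2b_{j-1}^2\le q\,b_{j-1}^2.\tag{13}$$

A *split* is used when $j\ge2$ and $t(x)\ge t_j$. No point of $V$ is then closer than $t_j/8$ to $x$. Hence $P_V(x)\ge q$, and for $y\in\Gamma_Y$ with $t(x)-\Lambda\le t(y)<t(x)$ we have

$$q|x-y|\le P_{V\cup\{y\}}(x)\le L|x-y|.\tag{14}$$

The continuous function $y\mapsto\alpha P_{V\cup\{y\}}(x)$ thus tends to zero as $y\to x$. At the other end of this arc it is at least $q^2\Lambda b/L\ge b_{j-1}$. Choose $y$ on the arc and $v\in\Gamma_Y$ with

$$\alpha P_{V\cup\{y\}}(x)=b_{j-1},\qquad t(v)=t(x)+\Lambda.$$

The split replaces $x$ by $y_j:=y$ and $y_{j-1}:=v$. It preserves (10), since $t_j-\Lambda\le t(y)<t(x)$ and $t_j\le t(v)\le t_j+2\Lambda$. From (12) and (14) we get $|x-y|\ge q^2p^2/L\ge\ell$. So (8) gives $P_{Y'}(x)\ge q\ell\Lambda\ge p\ell$.

It remains to find the heights after a split. By (7), applied to $V\cup\{y\}$, the function $g_Y-g_{V\cup\{y\}}=\alpha K_x^{V\cup\{y\}}$ has norm $b_{j-1}$. Thus $a_j^2$ drops by exactly $b_{j-1}^2$. The new $a_j$ is positive, since $\|K_x^V-K_y^V\|\le2L\Lambda<q\le\|K_x^V\|$. The height of $v$ is $b_{j-1}\cos\psi$, where $\psi$ is the angle between

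$$e_1:=\frac{K_x^{V\cup\{y\}}}{t(x)-t(y)}\qquad\text{and}\qquad e_2:=\frac{K_v^{V\cup\{y\}}}{t(v)-t(y)}.$$

These are the projections of the two divided differences in (6) onto the orthogonal complement of $\mathcal K_{V\cup\{y\}}$. Hence $\|e_1-e_2\|\le C(2\Lambda)^\gamma\le2Cq^3$, while $\|e_1\|\ge q$ by (14). If $c_0\le1/(2C)$, then $\|e_1-e_2\|\le q\|e_1\|$. So $\psi$ is acute with $\sin\psi\le q\le q_{j-1}$, and for $i=j-1$ we have

$$(1-q_i^2)^{1/2}\,b_i\le a_i\le b_i.\tag{15}$$

*The recursion.* We define a procedure $E_j$ for lists that end at level $j$ and satisfy (15) for $i=j$. It removes $y_j$ and leaves $V_j$ unchanged. The procedure $E_1$ is a single deletion. For $j\ge2$, the procedure $E_j$ repeats the following round while $a_j\ge2q_jb_j$, and then deletes $y_j$.

1. Shift $y_j$ until $t(y_j)\ge t_j$.
2. Split $y_j$.
3. Execute $E_{j-1}$.

By (13), a round lowers $a_j^2$ by an amount between $b_{j-1}^2$ and $(1+q_j)b_{j-1}^2$. The latter is below $3q_j^2b_j^2$, so (9) holds throughout the round. The number of rounds is finite and at least

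$$\frac{(1-5q_j^2)\,b_j^2}{(1+q_j)\,b_{j-1}^2}\ge(1-2q_j)\frac{b_j^2}{b_{j-1}^2}.$$

By (5) for $s=0$, and because $aL<h/4$, there is a point $y_w$ with $t(y_w)=t_w$ and height $g(y_w)/\|K_{y_w}\|=a$. Apply $E_w$ to this list of one point. The chain ends in $\emptyset$, and the number of calls of $E_1$ is at least

$$\frac{b_w^2}{b_1^2}\prod_{j=2}^w(1-2q_j)\ge(1-2c_0)\frac{a^2}{b_1^2}\ge\frac{a^2}{2b_1^2}.\qquad\square$$

**Theorem 4.** Let $d\ge2$ and $f\in\mathcal K$, and let $\nabla f(x^*)\ne0$ at an interior point $x^*$ of $\Omega$. In each of the following cases there are $c,C,\epsilon_0>0$ such that the assertion holds whenever

$$0<\epsilon<\eta,\qquad\epsilon\le\epsilon_0,\qquad\big|\eta-|f(x^*)|\big|\le\epsilon_0.$$

(a) If $K$ is a Sobolev kernel of order $\tau>d/2+1$, there is a run in $\Omega$ with at least $c\,\epsilon^{-2}$ steps. Its active sets have at most $C\sqrt{\log(1/\epsilon)}$ points.

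(b) If $K$ is a smooth Fourier kernel and $w\ge2$ is fixed, there is a run in $\Omega$ with at least $c\,\epsilon^{-2+20/(w+9)}$ steps. Its active sets have at most $w$ points.

*Proof.* Normalize as in section 5. For small $\epsilon_0$, the assumption in (4) holds. By lemmas 6 and 7, it suffices to choose the $q_j$ such that $\min_jq_j^{10B}b_j>\epsilon$ and $b_1$ is small.

(a) Put $\bar q_j:=c_12^{-\tau j}$ with $c_1\le\min\{c_0,2^{-2\tau}\}$. By lemma 1, we can fix $c_1$ so that these numbers satisfy (8) for every $w$. Given a small $\beta>0$, let $w\ge2$ be the largest integer with $a\prod_{j=2}^w\bar q_j^B\ge\beta$. Then $w\le C\sqrt{\log(1/\beta)}$.

Take $q_j:=\bar q_j$ for $j<w$, and choose $q_w\in(\bar q_w\bar q_{w+1},\bar q_w]$ such that $b_1=\beta$. The condition $c_1\le2^{-2\tau}$ gives $q_w\ge q_{w-1}^3$, and the other hypotheses of lemma 7 are immediate. Since $\bar q_j^3\le q_j\le2^{-\tau j}$, we have

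$$q_j^{10B}b_j\ge(c_12^{-\tau j})^{30B}\,2^{\tau B(j^2-1)/2}\,\beta\ge c_2\beta,$$

where $c_2>0$ is independent of $j$ and $w$. With $\beta:=2\epsilon/c_2$ we obtain at least $a^2c_2^2/(8\epsilon^2)$ steps.

(b) Take $q_1=\dots=q_w=q$, where $aq^{B(w+9)}=2\epsilon$. For small $\epsilon$, lemma 1 shows that the hypotheses of lemma 7 hold. We have $b_1=aq^{B(w-1)}$ and $\min_jq^{10B}b_j=2\epsilon$. The number of steps is at least $\frac12\big(a/(2\epsilon)\big)^{2(w-1)/(w+9)}$. □

## 7. Sharp bounds

Let $N(R,\eta,\epsilon)$ be the largest number of learning steps of algorithm 1, and let $M(R,\eta,\epsilon)$ be the largest size of an active set. Both maxima are taken over all $f$ with $\|f\|\le R$ and all runs in $\Omega$.

**Theorem 5.** Let $\Omega\subset\mathbb R^d$ be bounded and have interior points. In each of the following cases there are $c,C>0$ such that the bounds hold for all $0<\epsilon\le\eta\le cR$.

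(a) For a Sobolev kernel of order $\tau>d/2$,

$$c\,(R/\eta)^{d/\tau}\le M(R,\eta,\epsilon)\le C\,(R/\epsilon)^{d/\tau}\log(2\eta/\epsilon).$$

(b) For $d\ge2$ and a Sobolev kernel of order $\tau>d/2+1$,

$$c\,(R/\epsilon)^2\le N(R,\eta,\epsilon)\le C\,(R/\epsilon)^2\qquad\text{if }\epsilon<\eta.$$

(c) For $d\ge2$, a smooth Fourier kernel and fixed $\delta>0$,

$$c\,(R/\epsilon)^{2-\delta}\le N(R,\eta,\epsilon)\le C\,(R/\epsilon)^2\qquad\text{if }\epsilon<\eta.$$

*Proof.* Part (a) combines theorems 2 and 3. The upper bounds in (b) and (c) follow from theorem 1.

For the lower bounds we may scale to $R=1$. Fix an interior point $x^*$ and a function $f$ of norm 1 with $f(x^*)=0$ and $\nabla f(x^*)\ne0$. A multiple of $\chi(x-x^*)\,(x-x^*)_1$, with $\chi$ from the proof of lemma 1, will do. Theorem 4 applies to this single function for all sufficiently small $\eta$ and all $\epsilon<\eta$. □

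For $\epsilon=\eta$ no point is discarded, so $N=M$. Part (a) then returns the order $(R/\eta)^{d/\tau}$ known from [15]. By (b), the exponent of the number of steps jumps from $d/\tau$ to 2 as soon as the tolerance $\theta$ is positive, however small it is.

*Remark.* The lower bounds use an unfavourable trainer, and they make no claim about random samples or maximal violations. We do not determine the order of $N$ for $\epsilon<\eta$ when $d=1$ or $\tau\le d/2+1$. The two bounds in (a) match only when $\eta/\epsilon$ stays bounded.

## 8. Examples

*Example.* The Matérn kernel $(1+|x-y|)e^{-|x-y|}$ in the plane has order $\tau=5/2$. Let $\Omega$ be the unit square, $R=1$ and $\epsilon=\eta/2$. In the worst case, algorithm 1 stores of the order of $\eta^{-4/5}$ points, where the separation argument allows $\eta^{-2}$. Its worst-case number of steps has the order $\eta^{-2}$, against $\eta^{-4/5}$ for $\epsilon=\eta$.

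*Example.* The native space of the Gaussian is embedded in every $H^\tau(\mathbb R^d)$. In the same setting, theorem 2 bounds the memory by $C_\delta\eta^{-\delta}$ for every $\delta>0$. Nevertheless, by theorem 4, a suitable trainer forces $\eta^{-2+o(1)}$ learning steps on any fixed $f\in\mathcal K$ that has a zero with nonvanishing gradient inside the square.
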